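# THE SETS OF WEIGHTS WHICH FORCE SUBCONVEXITY OF SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

A set-valued map is nearly subconvex, in the sense of Durea, if it satisfies the subconvexity inclusion for one weight in $(0,1)$. For single-valued maps, one weight gives all the others. We show that this fails for maps with closed convex values in every normed space of dimension at least two ordered by a closed, convex, pointed cone with interior points. In such a space, a set of weights forces subconvexity of all set-valued maps if and only if it generates $\mathbb R$ as a ring. Thus no countable set is enough, while every Borel set of positive Hausdorff dimension is. Among the families of convex values closed under convex combinations, we also determine those for which one weight suffices.

## 1. Preliminaries

Let $Y$ be a real normed space ordered by a closed, convex, pointed cone $Q$ with $\operatorname{int}Q\neq\varnothing$, and let $Q^+$ be the dual cone. By $F:A\rightrightarrows Y$ we mean a map with nonempty values, defined on a nonempty set $A$.

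**Definition 1.1.** Let $\alpha\in[0,1]$. The map $F$ is *$\alpha$-subconvex* if for all $x_1,x_2\in A$ and $\psi\in\operatorname{int}Q$ there is $x_3\in A$ with
$$\psi+\alpha F(x_1)+(1-\alpha)F(x_2)\subset F(x_3)+Q.\tag{1.1}$$
It is *$\alpha$-pseudoconvex* if the same holds with $\psi=0$. The corresponding sets of weights $\alpha$ are denoted by $W_s(F)$ and $W_p(F)$.

Clearly $\{0,1\}\subset W_p(F)\subset W_s(F)$. In the terminology of Durea [4, Definitions 2.2, 2.3 and 2.5], $F$ is *subconvex* if $W_s(F)=[0,1]$, and *nearly subconvex* if $W_s(F)$ meets $(0,1)$. *Pseudoconvex* and *nearly pseudoconvex* maps are defined in the same way from $W_p(F)$. In [4], $\psi$ runs through the positive multiples of one point $\varphi\in\operatorname{int}Q$. This is equivalent, because $\psi-\varepsilon\varphi\in Q$ for small $\varepsilon$. Note that a single $x_3$ must serve for the whole left-hand side of (1.1). The near subconvexlikeness of [13] is a different condition, which involves only the image $F(A)$.

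Each of the four notions implies that $F(A)+\operatorname{int}Q$ is convex [4, Remark 2.8]. For single-valued maps, this convexity is equivalent to subconvexity (see [2] and [4, Proposition 2.6]). The examples in [4] separate several of the notions, but they do not decide whether a nearly subconvex set-valued map is subconvex. We show that it need not be, and we find what has to be added to the values or to the weights.

**Definition 1.2.** Two nonempty convex sets $C_0,C_1\subset Y$ are *comparable* if one of the sets $2C_0+C_1+Q$ and $C_0+2C_1+Q$ is contained in a translate of the other.

Rings and their homomorphisms are unital, and $\mathbb Z[T]$ is the subring of $\mathbb R$ generated by $T$. Our main result is the following.

**THEOREM 1.3.** *Let $T\subset(0,1)$ be nonempty. Let $\mathcal C$ be a family of nonempty convex subsets of $Y$ such that $(1-t)C_0+tC_1\in\mathcal C$ for all $C_0,C_1\in\mathcal C$ and $t\in[0,1]$. The following are equivalent:*

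(i) *every map $F$ with values in $\mathcal C$ and $T\subset W_s(F)$ is subconvex;*

(ii) *every map $F$ with values in $\mathcal C$ and $T\subset W_p(F)$ is subconvex;*

(iii) *any two members of $\mathcal C$ are comparable, or $\mathbb Z[T]=\mathbb R$.*

No regularity is assumed of $T$. Section 2 reduces the theorem to a problem about subsets of $[0,1]$, which is solved in Section 3. The proof is completed in Section 4.

Convexity with respect to a prescribed set of weights goes back to Green and Gustin [8]. We need the following notions.

**Definition 1.4.** A subset $E$ of a real vector space is *$\alpha$-convex* if $\alpha E+(1-\alpha)E\subset E$. The set of such $\alpha\in[0,1]$ is denoted by $w(E)$. A set $S\subset[0,1]$ is *stable* if $0,1\in S$ and $S\subset w(S)$. For $T\subset(0,1)$, we denote by $\Delta(T)$ the smallest subset of $[0,1]$ which contains $0,1$ and is $\alpha$-convex for all $\alpha\in T$.

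The next facts are standard.

**LEMMA 1.5.** *Every set $w(E)$ is stable, and $\Delta(T)$ is the smallest stable set containing $T$. A stable set $S$ satisfies $w(S)=S$, and it is dense in $[0,1]$ unless $S=\{0,1\}$.*

*Proof.* The first assertion follows from the identity
$$\alpha\big(\beta u+(1-\beta)v\big)+(1-\alpha)\big(\gamma u+(1-\gamma)v\big)=\delta u+(1-\delta)v,\tag{1.2}$$
where $\delta=\alpha\beta+(1-\alpha)\gamma$. Every stable set containing $T$ contains $\Delta(T)$. This applies to $w(\Delta(T))$, so $\Delta(T)$ is stable. Since $\alpha=\alpha\cdot1+(1-\alpha)\cdot0$, we have $T\subset\Delta(T)$ and $w(S)\subset S$. Finally, if $\alpha\in S\cap(0,1)$, then $\operatorname{cl}S$ is $\alpha$-convex, so it has no gap in $[0,1]$. $\square$

In Section 4 we also use the solution of the Erdős–Volkmann ring problem.

**THEOREM 1.6** (Edgar and Miller [5]; see also Bourgain [1]). *An analytic subring of $\mathbb R$ either has Hausdorff dimension zero or equals $\mathbb R$.*

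## 2. Near subconvexity and subconvexity

We begin with a restriction satisfied by all sets of weights, and with three cases in which one weight is enough.

**PROPOSITION 2.1.** *For every $F$, the sets $W_s(F)$ and $W_p(F)$ are stable.*

*Proof.* Let $\alpha,\beta,\gamma\in W_s(F)$ and $\delta=\alpha\beta+(1-\alpha)\gamma$. Fix $x_1,x_2$ and $\psi$. Apply (1.1) with $\psi/2$ to $x_1,x_2$, obtaining $x'$ for the weight $\beta$ and $x''$ for the weight $\gamma$. By (1.2),
$$\psi+\delta F(x_1)+(1-\delta)F(x_2)\subset\psi/2+\alpha F(x')+(1-\alpha)F(x'')+Q.$$
The last set lies in some $F(x_3)+Q$. For $W_p(F)$, take $\psi=0$. $\square$

**PROPOSITION 2.2.** *A nearly subconvex map $F$ is subconvex in each of the following cases:*

(i) *its values are convex and pairwise comparable;*

(ii) *each value is contained in a translate of $Q$;*

(iii) *$A$ is a compact metric space and $\{(x,y)\mid y\in F(x)+Q\}$ is closed in $A\times Y$.*

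*Proof.* By Proposition 2.1 and Lemma 1.5, $W:=W_s(F)$ is dense in $[0,1]$. Fix $\beta\in(0,1)$, $\psi\in\operatorname{int}Q$ and two values $C_0,C_1$ of $F$. Write $C_t=(1-t)C_0+tC_1$.

(i) By symmetry, we may assume that $2C_0+C_1\subset z+C_0+2C_1+Q$ for some $z$. Choose $\delta>0$ with $\beta+\delta\in W$, so small that $\delta<\beta$, $2\delta<1-\beta$ and $\psi/2+\delta z\in Q$. By convexity,
$$\psi+C_\beta=\psi+\delta(2C_0+C_1)+(1-\beta-2\delta)C_0+(\beta-\delta)C_1\subset\psi/2+C_{\beta+\delta}+Q.$$
The last set lies in some $F(x)+Q$.

(ii) Since $Q$ has interior points, there is $y$ with $C_0\cup C_1\subset y+Q$. Fix $z\in C_0$, and choose $\gamma\in W\cap(0,1)$ with $\psi/3+(1-\gamma)(y-z)\in Q$. Next choose $\alpha\in W$ so close to $\beta$ that $\gamma\alpha\le\beta$ and $\gamma(1-\alpha)\le1-\beta$. Then $C_\beta\subset\gamma C_\alpha+(1-\gamma)y+Q$, whence
$$\psi+C_\beta\subset\psi/3+\gamma(\psi/3+C_\alpha)+(1-\gamma)C_0+Q.$$
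It remains to apply (1.1) with the weight $\alpha$ and then with the weight $\gamma$.

(iii) Take $\alpha_n\in W$ tending to $\beta$, and $x_n$ with $\psi+C_{\alpha_n}\subset F(x_n)+Q$. Any cluster point $x$ of $(x_n)$ satisfies $\psi+C_\beta\subset F(x)+Q$. $\square$

Any two intervals in $Y=\mathbb R$ are comparable. So are any two convex sets of the form $B+K$, with $B$ bounded and $K$ a convex cone, because a bounded set lies in a translate of $Q$. This covers polyhedra in finite dimensions.

We now show that every incomparable pair produces counterexamples.

**LEMMA 2.3.** *Let $C_0,C_1$ be nonempty convex sets and $C_t=(1-t)C_0+tC_1$. If $y+C_s\subset C_t+Q$ for some $y\in Y$ and distinct $s,t\in[0,1]$, then $C_0$ and $C_1$ are comparable.*

*Proof.* By symmetry, assume $t>s$, and put $z=-y/(t-s)$. For $y^*\in Q^+$, let $m_i=\inf y^*(C_i)$. If $m_0$ and $m_1$ are finite, the hypothesis gives $m_0\ge m_1+y^*(z)$. Hence
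$$2m_0+m_1\ge y^*(z)+m_0+2m_1.\tag{2.1}$$
This also holds if $m_0$ or $m_1$ equals $-\infty$.

Every continuous linear functional bounded below on the convex set $D=z+C_0+2C_1+Q$ belongs to $Q^+$. Therefore (2.1) and the separation theorem give $2C_0+C_1\subset\operatorname{cl}D$. For $\psi\in\operatorname{int}Q$ we have $\psi+\operatorname{cl}D\subset D+Q=D$. Thus $2C_0+C_1+Q\subset D-\psi$. $\square$

**THEOREM 2.4.** *Let $C_0,C_1$ be incomparable convex sets and let $S$ be stable. Define $F(t)=(1-t)C_0+tC_1$ for $t\in S$. Then $W_p(F)=W_s(F)=S$. Moreover, if $\beta\in[0,1]\setminus S$, no translate of $\beta F(1)+(1-\beta)F(0)$ is contained in any set $F(t)+Q$.*

*Proof.* For $\alpha,s,t\in S$, convexity gives $\alpha F(s)+(1-\alpha)F(t)=F(\alpha s+(1-\alpha)t)$. Hence $S\subset W_p(F)$. The last assertion follows from Lemma 2.3, and it implies $W_s(F)\subset S$. $\square$

**Example 2.5.** In $\mathbb R^2$, ordered by $\mathbb R^2_+$, consider the closed convex sets
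$$P_1=\{(-u,u^2)\mid u\ge0\}+\mathbb R^2_+,\qquad P_2=\{(v^2,-v)\mid v\ge0\}+\mathbb R^2_+.$$
For $a,b\ge0$, put $P(a,b)=aP_1+bP_2+\mathbb R^2_+$. This set increases with $a$ and $b$, since $0\in P_1\cap P_2$. It consists of the points $y$ such that
$$y_1\ge-au+bv^2,\qquad y_2\ge au^2-bv\qquad\text{for some }u,v\ge0.\tag{2.2}$$
If $a,b>0$, the sum of these inequalities bounds $u$ and $v$, locally uniformly in $(a,b,y)$. Hence $\{(a,b,y)\mid y\in P(a,b)\}$ is closed in $(0,\infty)^2\times\mathbb R^2$.

For $p_1,p_2>0$, the infimum of $\langle p,\cdot\rangle$ on $P(a,b)$ is $-ap_1^2/(4p_2)-bp_2^2/(4p_1)$. So $y+P(a,b)\subset P(a',b')$ implies
$$4\langle p,y\rangle+(a'-a)\frac{p_1^2}{p_2}+(b'-b)\frac{p_2^2}{p_1}\ge0.$$
Letting $p_2\to0$ with $p_1$ fixed, and then exchanging the roles, we obtain
$$y+P(a,b)\subset P(a',b')\ \Longrightarrow\ a\le a',\ b\le b'.\tag{2.3}$$
When $(a,b)=(a',b')$, the inclusion holds exactly for $y\in\mathbb R^2_+$. Applied to $P(2,1)$ and $P(1,2)$, relation (2.3) shows that $P_1$ and $P_2$ are incomparable.

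**COROLLARY 2.6.** *Suppose that $\dim Y\ge2$, and let $T\subset(0,1)$. Every map with $T\subset W_s(F)$ satisfies $\Delta(T)\subset W_s(F)$. There is a map with closed convex values for which $W_p(F)=W_s(F)=\Delta(T)$.*

*Proof.* The first assertion follows from Proposition 2.1. Since $Q$ is closed and pointed, $Q^+$ separates the points of $Y$. It therefore contains two independent functionals, which define a continuous linear surjection $L:Y\to\mathbb R^2$ with $L(Q)\subset\mathbb R^2_+$. The sets $L^{-1}(P_1)$ and $L^{-1}(P_2)$ are incomparable, as one sees by applying $L$. Their convex combinations are the closed sets $L^{-1}(P(1-t,t))$. Apply Theorem 2.4 with $S=\Delta(T)$. $\square$

The domain in Theorem 2.4 is irregular, but this is not the cause of the phenomenon.

**Example 2.7.** On $A=[1,\infty)^2$, let $F(x)=P(a(x),b(x))$, where
$$\big(a(x),b(x)\big)=\frac{(x_1,x_2)}{(x_1+x_2)(1+\sin^2\pi x_1+\sin^2\pi x_2)}.$$
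By Example 2.5, $F$ has convex values and closed graph, and (2.2) shows that it is lower semicontinuous. We claim that
$$W_p(F)=W_s(F)=\mathbb Q\cap[0,1].$$

We have $a(x)+b(x)\le1$, with equality exactly at the integer points. At these points, $a(x)$ runs through $\mathbb Q\cap(0,1)$. A combination of two values with a rational weight in $(0,1)$ is a set $P(a,b)$ with $a,b>0$. If $a+b<1$, it lies in the value $P(t,1-t)$ for any rational $t\in(a,1-b)$. If $a+b=1$, both arguments were integer points, so $a$ is rational and $P(a,b)$ is itself a value.

For irrational $\alpha\in(0,1)$, we have $\alpha F(1,2)+(1-\alpha)F(2,1)=P(a,1-a)$ with $a$ irrational. By (2.3), no value contains a translate of this set. The claim follows.

The next result completes the comparison of the four notions in [4]. In the plane, the only relations between the two sets of weights are those already found.

**THEOREM 2.8.** *Let $Y=\mathbb R^2$ and $Q=\mathbb R^2_+$. A pair $(S_0,S)$ has the form $(W_p(F),W_s(F))$ if and only if both sets are stable and $S_0\subset S$. The map $F$ can be chosen with closed convex values.*

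*Proof.* Necessity has been proved. For sufficiency, let $E=S_0$ if $S_0\ne\{0,1\}$, and let $E=[0,1]\setminus\{1/2\}$ otherwise. In both cases $E$ is dense in $[0,1]$ and $w(E)=S_0$. Define
$$F(t,s)=P(t,1-t)+(s,-s),\qquad(t,s)\in S\times E.$$
A convex combination of two values is given by the same formula at the corresponding combination $(t,s)$ of the arguments. By Example 2.5, its translate by $\psi$ lies in $F(t',s')+Q$ if and only if $t'=t$ and $\psi+(s-s',s'-s)\in\mathbb R^2_+$.

For $\psi\in\operatorname{int}Q$, a suitable $s'\in E$ always exists, so $W_s(F)=w(S)=S$. For $\psi=0$ we need $s'=s$, so $W_p(F)=w(S)\cap w(E)=S_0$. $\square$

## 3. A local-global principle for weights

By Corollary 2.6, it remains to understand $\Delta(T)$. For a single weight, this set has been studied under several names by Pinch [11], Dougherty, Mauldin and Yingst [3, 14], and Fenner, Green and Homer [6]. The one-variable case of Lemma 3.1 is known from [3], and obstructions coming from conjugates and congruences also occur in this literature. We claim no novelty for a single weight. Here we need arbitrary, possibly uncountable, sets of weights with arbitrary algebraic relations. To our knowledge, the results in this generality are new.

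Testing positivity on real homomorphisms is the idea of Krivine's theorem [9]. That theorem represents a multiple of a given element with nonnegative coefficients. We must represent the element itself, with integer coefficients obeying prescribed upper bounds, and this brings in a second condition.

Introduce a variable $t_\alpha$ for each $\alpha\in T$. For an integer polynomial $f$ in these variables, let $f(T)$ be its value at $t_\alpha=\alpha$. Let $\mathcal P$ be the smallest set of polynomials which contains $0,1$ and is closed under all the operations $(f,g)\mapsto t_\alpha f+(1-t_\alpha)g$. Then
$$\Delta(T)=\{f(T)\mid f\in\mathcal P\}\subset\mathbb Z[T].\tag{3.1}$$

In the next two lemmas, we fix finitely many variables $t_1,\dots,t_k$ and put $I=[0,1]^k$. For $j\in\{0,\dots,n\}^k$, we write
$$\omega(t)=\sum_{i=1}^kt_i(1-t_i),\qquad B_j(t)=\prod_{i=1}^kt_i^{j_i}(1-t_i)^{n-j_i},\qquad N_j=\prod_{i=1}^k\binom n{j_i}.$$
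On $I$, the function $\omega$ vanishes exactly at the vertices. The first lemma is a version for the cube of Pólya's theorem with corner zeros (compare [12]).

**LEMMA 3.1.** *If $g\in\mathbb Z[t_1,\dots,t_k]$ satisfies $c\omega\le g\le1-c\omega$ on $I$ for some $c>0$, then $g\in\mathcal P$.*

*Proof.* Let $m\ge1$ bound the degree of $g$ in each variable, and let $n\ge2m$. For $0\le l\le m$, we have the one-variable identity
$$t^l=\sum_{i=0}^n\binom{n-l}{i-l}t^i(1-t)^{n-i},$$
where the coefficient is zero for $i<l$. Applying it to each variable of each monomial, we get $g=\sum_ja_jB_j$ with integers $a_j$.

With $\tau=i/n$, we have
$$\binom{n-l}{i-l}\Big/\binom ni=\prod_{e=0}^{l-1}\frac{i-e}{n-e}=\prod_{e=0}^{l-1}\Big(\tau-\frac{e(1-\tau)}{n-e}\Big).$$
All factors have modulus at most $1$. If $l\ge1$, the first equals $\tau$, and each of the others differs from $\tau$ by at most $2m(1-\tau)/n$. So the product differs from $\tau^l$ by at most $2m^2\tau(1-\tau)/n$. Multiplying over the variables and summing over the monomials of $g$, we obtain
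$$\Big|\frac{a_j}{N_j}-g(j/n)\Big|\le\frac Cn\,\omega(j/n),$$
where $C$ depends only on $g$. For $n\ge C/c$, it follows that $0\le a_j\le N_j$ for all $j$.

Consider binary words of length $nk$, with $n$ positions assigned to each variable. Associate with a word the product, over its positions, of $t_i$ for a digit $1$ and $1-t_i$ for a digit $0$, where $t_i$ is the variable of that position. The sum of these products over any set of words belongs to $\mathcal P$: split the set according to the first digit and use induction on the length. Exactly $N_j$ words give the product $B_j$. Selecting $a_j$ of them for each $j$ yields $g$. $\square$

The second lemma is the classical rounding argument of Kantorovich (see [7]).

**LEMMA 3.2.** *A continuous function $\phi:I\to\mathbb R$ with integer values at the vertices is a uniform limit of integer polynomials.*

*Proof.* The Bernstein polynomials $\sum_j\phi(j/n)N_jB_j$ converge uniformly to $\phi$. Replace each coefficient $\phi(j/n)N_j$ by its integer part. Nothing changes when $j/n$ is a vertex, and $N_j\ge n$ otherwise. The total error is therefore at most $n^{-1}\sum_jN_jB_j=1/n$. $\square$

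**THEOREM 3.3.** *Let $T\subset(0,1)$ be nonempty and let $\beta\in\mathbb Z[T]\cap(0,1)$. Then $\beta\in\Delta(T)$ provided that*

(R) *$0<\sigma(\beta)<1$ for every homomorphism $\sigma:\mathbb Z[T]\to\mathbb R$ with $\sigma(T)\subset[0,1]$;*

(M) *$\sigma(\beta)\in\{0,1\}$ for every $d\ge3$ and every homomorphism $\sigma:\mathbb Z[T]\to\mathbb Z/d\mathbb Z$ with $\sigma(T)\subset\{0,1\}$.*

*Condition* (M) *is always necessary. Condition* (R) *is necessary if $T$ consists of algebraic numbers or if $\mathbb Z[T]$ is a field.*

*Proof.* We start with necessity. By induction on $\mathcal P$, a homomorphism as in (M) maps $\Delta(T)$ into $\{0,1\}$, and one as in (R) maps $\Delta(T)$ into $[0,1]$. In the two stated cases, every nonzero ideal of $\mathbb Z[T]$ contains a nonzero integer. Hence homomorphisms into $\mathbb R$ are injective, and $\sigma(\beta)\neq0,1$.

For sufficiency, write $\beta=f(T)$. Let $J$ be the ideal of integer polynomials $s$ with $s(T)=0$. We will add an element of $J$ to $f$ so that Lemma 3.1 applies.

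*Step 1: reduction to finitely many variables.* A common zero of $J$ in $[0,1]^T$ defines a homomorphism as in (R), so $0<f<1$ at every such point. By compactness of $[0,1]^T$, the same is true on the common zero set of finitely many elements of $J$. Let $r\in J$ be the sum of their squares. Then, on $[0,1]^T$,
$$r\ge0,\qquad\text{and}\qquad0<f<1\ \text{ wherever }r=0.\tag{3.2}$$

Let $v\in\{0,1\}^T$. Since $f(v)$ is an integer, $r(v)>0$. Therefore $\{s(v)\mid s\in J\}=d\mathbb Z$ for some $d\ge1$, and evaluation at $v$ induces a homomorphism $\mathbb Z[T]\to\mathbb Z/d\mathbb Z$. By (M), or trivially if $d\le2$, there is $s\in J$ with $f(v)-s(v)\in\{0,1\}$. The same $s$ works on a neighborhood of $v$ in $\{0,1\}^T$, because $f-s$ involves finitely many variables. By compactness, finitely many polynomials $s$ serve for all $v$.

Let $t_1,\dots,t_k$ be the variables occurring in these polynomials, in $f$ or in $r$. For each vertex $v$ of $I=[0,1]^k$, choose one of these polynomials, $s_v$, with $f(v)-s_v(v)\in\{0,1\}$. Replace $f$ and $r$ by
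$$f-\sum_vs_v\prod_{i=1}^kt_i^{v_i}(1-t_i)^{1-v_i}\qquad\text{and}\qquad r+\sum_vs_v^2.$$
We still have $f(T)=\beta$, $r\in J$ and (3.2) on $I$. In addition, $f$ now takes the value $0$ or $1$ at each vertex.

*Step 2: local corrections.* We claim that for each $\xi\in I$ there are a relatively open neighborhood $U_\xi$, a real number $\lambda_\xi$ and $c_\xi>0$ such that
$$c_\xi\omega\le f+\lambda_\xi r\omega\le1-c_\xi\omega\quad\text{on }U_\xi,\tag{3.3}$$
where $\lambda_\xi$ is an integer if $\xi$ is a vertex.

Suppose first that $\xi$ is not a vertex. If $r(\xi)=0$, take $\lambda_\xi=0$. Otherwise, choose $\lambda_\xi$ so that the middle term of (3.3) equals $1/2$ at $\xi$. In both cases its value at $\xi$ lies in $(0,1)$, and (3.3) follows by continuity.

Suppose that $\xi$ is a vertex with $f(\xi)=0$. Near $\xi$ we have $\omega(t)\ge\frac12\sum_i|t_i-\xi_i|$, so $|f|\le L\omega$ for some $L$. Choose an integer $\lambda_\xi$ with $\lambda_\xi r(\xi)>L+1$. Then the left inequality in (3.3) holds near $\xi$ with $c_\xi=1$. So does the right one, since $f$ and $\omega$ vanish at $\xi$. If $f(\xi)=1$, apply this argument to $1-f$ and change the sign of $\lambda_\xi$. The claim is proved.

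*Step 3: a global correction.* Shrink each $U_\xi$ so that it contains no vertex different from $\xi$. Take a finite subcover of $I$ and a subordinate continuous partition of unity $(\theta_\xi)$. Put $\phi=\sum\theta_\xi\lambda_\xi$, and let $c>0$ be the least of the corresponding $c_\xi$. Then $\phi$ has integer values at the vertices, and averaging (3.3) gives
$$c\omega\le f+\phi r\omega\le1-c\omega\quad\text{on }I.$$
By Lemma 3.2, there is an integer polynomial $h$ with $|h-\phi|\,r\le c/2$ on $I$. The polynomial $g=f+hr\omega$ satisfies the hypothesis of Lemma 3.1 with the constant $c/2$. Hence $g\in\mathcal P$. Since $r(T)=0$, we conclude that $\beta=g(T)\in\Delta(T)$. $\square$

**COROLLARY 3.4.** *Let $T\subset(0,1)$ be nonempty. Then $\Delta(T)=\mathbb Z[T]\cap[0,1]$ if and only if the inclusion is the only homomorphism as in* (R) *and there is no homomorphism as in* (M). *In particular,*
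$$\Delta(T)=[0,1]\iff\mathbb Z[T]=\mathbb R.\tag{3.4}$$

*Proof.* Sufficiency follows from Theorem 3.3. Conversely, suppose that $\Delta(T)=\mathbb Z[T]\cap[0,1]$. Let $\sigma$ be as in (R) and let $\gamma\in\mathbb Z[T]$. The fractional part of $\gamma$ lies in $\Delta(T)$, so $|\sigma(\gamma)-\gamma|\le1$. Applying this to all integer multiples of $\gamma$ gives $\sigma(\gamma)=\gamma$.

Next, $\mathbb Z[T]$ is dense in $\mathbb R$, since it contains the powers of a weight. For $d\ge3$, the set $2+d\,\mathbb Z[T]$ therefore meets $\Delta(T)$. A homomorphism as in (M) would send a point of $\Delta(T)$ to $2\notin\{0,1\}$, which is impossible.

For (3.4), observe that a homomorphism $\mathbb R\to\mathbb R$ fixes $\mathbb Q$ and maps squares to squares. It thus preserves order and is the identity. There is no homomorphism $\mathbb R\to\mathbb Z/d\mathbb Z$ for $d\geq 3$, because $d$ is invertible in $\mathbb R$. Hence $\mathbb Z[T]=\mathbb R$ implies $\Delta(T)=[0,1]$. The converse follows from (3.1). $\square$

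**Example 3.5.** Let $\dim Y\ge2$. Reduction modulo $3$, together with Corollary 2.6, shows that a $\frac14$-subconvex map need not be $\frac12$-subconvex. Reduction modulo $7$ shows the same for the weight $\frac18$. However, a map with both weights is subconvex for every dyadic weight. Indeed, the ring is $\mathbb Z[\frac12]$, which has only one real homomorphism. A homomorphism as in (M) would send the units $\frac14$ and $\frac18$ to $1$, and hence $2$ to $1$.

Condition (R) gives different obstructions. The weight $\alpha=(2-\sqrt2)/4$ does not yield $2\alpha$, because the conjugate of $\alpha$ lies in $(\frac12,1)$.

**Remark 3.6.** For general $T$, Theorem 3.3 does not describe every element of $\Delta(T)$. For instance, (R) fails when $T=\{\beta\}$ and $\beta$ is transcendental. The equivalences in Corollary 3.4 hold without restriction on the nonempty set $T$.

## 4. Application: sufficient sets of weights

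We first complete the proof of the main result.

*Proof of Theorem 1.3.* Since $W_p(F)\subset W_s(F)$, (i) implies (ii).

Suppose that (iii) fails. Then $\mathcal C$ contains an incomparable pair, and $\Delta(T)\ne[0,1]$ by (3.4). Theorem 2.4 with $S=\Delta(T)$ gives a map with values in $\mathcal C$ which violates (ii).

Finally, assume (iii), and let $F$ be as in (i). If the members of $\mathcal C$ are pairwise comparable, apply Proposition 2.2(i). If $\mathbb Z[T]=\mathbb R$, then $W_s(F)\supset\Delta(T)=[0,1]$ by Proposition 2.1 and (3.4). $\square$

From now on, $\dim Y\ge2$. We call a nonempty set $T\subset(0,1)$ *sufficient* if every map $F$ into $Y$ with $T\subset W_s(F)$ is subconvex. The values of $F$ need not be convex.

**COROLLARY 4.1.** *For a nonempty set $T\subset(0,1)$, the following are equivalent:*

(i) *$T$ is sufficient;*

(ii) *every subset of a real vector space which is $\alpha$-convex for all $\alpha\in T$ is convex;*

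(iii) *$\mathbb Z[T]=\mathbb R$.*

*In particular, every sufficient set has the cardinality of the continuum.*

*Proof.* Each condition is equivalent to $\Delta(T)=[0,1]$, by Corollary 2.6, Lemma 1.5 and (3.4), respectively. The last assertion holds because $|\mathbb Z[T]|=\max(|T|,\aleph_0)$. $\square$

The equivalence of (ii) and (iii) tells exactly when the generalized convexity of [8] is ordinary convexity. We next locate the threshold for sufficiency on the scale of Hausdorff measures $\mathcal H^h$.

**THEOREM 4.2.** *Let $h:[0,1]\to[0,1]$ be continuous, increasing and concave, with $h(0)=0$ and $h(1)=1$.*

(i) *If there is $s>0$ such that $h(t)\le t^s$ for all small $t$, then every analytic set $T\subset(0,1)$ with $\mathcal H^h(T)>0$ is sufficient. In particular, every analytic subset of $(0,1)$ of positive Hausdorff dimension is sufficient.*

(ii) *Otherwise, there is a compact set $T\subset(0,1)$ with $\mathcal H^h(T)>0$ which is not sufficient.*

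*Proof.* The ring $\mathbb Z[T]$ is a countable union of polynomial images of the Cartesian powers $T^l$. In case (i), it is therefore analytic, and its dimension is at least $s$. Theorem 1.6 and Corollary 4.1 apply.

For (ii), we use a standard Cantor construction. Put $m_k=\lceil-\log_2h(2^{-k})\rceil$. Then $m_0=0$, and $m_k-m_{k-1}\in\{0,1\}$ because $h(t)/2\le h(t/2)\le h(t)$. For every $s>0$, there are arbitrarily small $t$ with $h(t)>t^s$. If $2^{-k-1}<t\le2^{-k}$, this gives $m_k\le s(k+1)+1$. Hence $\liminf m_k/k=0$.

Let $K$ be the compact set of sums $\sum_{k\ge1}\varepsilon_k2^{-k}$ with $\varepsilon_k\in\{0,m_k-m_{k-1}\}$. Let $\mu$ be the distribution of this sum when the free digits are chosen independently and fairly. The first $k$ digits have $2^{m_k}$ equally likely values, which confine the sum to distinct closed dyadic intervals of length $2^{-k}$. An interval of length $t\in(2^{-k-1},2^{-k}]$ meets at most three of them, so its measure is at most
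$$3\cdot2^{-m_k}\le3h(2^{-k})\le6h(t).$$
Thus $\mu$ has no atoms, and we can choose a compact set $T\subset K\cap(0,1)$ with $\mu(T)>0$. The same estimate gives $\mathcal H^h(T)\ge\mu(T)/6>0$.

The set $T^l$ is covered by $2^{lm_k}$ cubes of side $2^{-k}$. Since $\liminf m_k/k=0$, it has Hausdorff dimension zero. Polynomials are Lipschitz on bounded sets, so $\mathbb Z[T]$ has dimension zero too. By Corollary 4.1, $T$ is not sufficient. $\square$

Finally, we describe the largest sets of weights that a map can have without being subconvex.

**THEOREM 4.3.** *Among the sets $W_s(F)\neq[0,1]$, the maximal ones with respect to inclusion are exactly the sets $V\cap[0,1]$, where $V$ is a maximal proper subring of $\mathbb R$.*

*Proof.* By Proposition 2.1 and Corollary 2.6, the sets in question are the stable sets different from $[0,1]$. For every subring $V$, the set $V\cap[0,1]$ is stable and $V=\mathbb Z+(V\cap[0,1])$. Hence $V\mapsto V\cap[0,1]$ preserves and reflects inclusion. By (3.4), every stable set $S\ne[0,1]$ generates a proper subring $V$, and $S\subset V\cap[0,1]\neq[0,1]$. The maximal elements therefore correspond to each other. $\square$

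**Example 4.4.** Using the axiom of choice, extend the $2$-adic absolute value of $\mathbb Q$ to a real-valued non-Archimedean absolute value $|\cdot|_2$ on $\mathbb R$. Let $V=\{\gamma\mid|\gamma|_2\le1\}$. If $\gamma\notin V$, every real number is a power of $\gamma$ times an element of $V$. So $V$ is a maximal proper subring, and its field of fractions is $\mathbb R$.

Put $T=V\cap(0,1)$. Since $\frac12\notin V$, Corollary 2.6 gives a map with closed convex values which is $\alpha$-pseudoconvex for every $\alpha\in T$ and is not $\frac12$-subconvex. Yet $T$ becomes sufficient as soon as any further weight from $(0,1)$ is added.

This contrasts with the convexity inequality for a real function on a convex set. By Kuhn's theorem [10], if that inequality holds for some weight in $(0,1)$, then the weights for which it holds form the intersection of a subfield of $\mathbb R$ with $[0,1]$. The set $T$ therefore forces convexity of such functions, although it does not force even midpoint subconvexity of set-valued maps.
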